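# The Price of Nonnegative Kernels on the Rotation Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider kernel density estimation on SO(3) over a fixed Sobolev ball of order $0<s\le2$. As the sample size grows, the smallest maximal mean integrated squared error attainable with nonnegative zonal kernels exceeds that of the optimal signed kernel by a factor $\rho(s)>1$. This remains true if the nonnegative kernel is chosen from the data. We identify $\rho(s)$ through an extremal problem and show that its largest value is $\rho(2)=1.348\ldots$. For $s_*\le s<2$, where $s_*\approx1.599$, we solve the problem explicitly: an asymptotically optimal kernel is the part of a single character that lies above a fixed level. Slightly below $s_*$ this kernel remains optimal, but its support acquires a detached shell. Finally, we prove that $\rho(s)-1\sim Cs^{7/2}(2/\pi)^{3/s}$ as $s\to0$, with an explicit constant $C$.

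## 1 Introduction

Nonnegative kernels are attractive in density estimation because the resulting estimate is itself a density. On the rotation group this matters in texture analysis, where integrals of the estimate are read as volume fractions. We ask how much accuracy has to be given up for this property.

Let $X_1,\dots,X_N$ be a random sample from a density $f$ with respect to the Haar probability measure on $\mathrm{SO}(3)$. A *kernel* is a real function $\psi\in L^2(\mathrm{SO}(3))$ with integral one. We write

$$f^*_\psi(x)=\frac1N\sum_{n=1}^N\psi(X_n^{-1}x),\qquad \mathrm{MISE}(f_\psi^*)=\mathbb E\|f-f_\psi^*\|^2 .$$

Let $\mathcal F(s,Q)$ be the set of densities with Sobolev seminorm $\|f\|_{2,s}\le Q$. We compare two infima of $\sup_{f\in\mathcal F(s,Q)}\mathrm{MISE}(f^*_\psi)$. The first, $R_N$, is taken over all deterministic zonal kernels. The second, $R_N^+$, is taken over all nonnegative zonal kernels, which may depend measurably on the sample.

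Convergence rates on closed manifolds go back to Hendriks [9]. Hielscher [10, Theorem 11] minimized the natural upper bound for the MISE on $\mathcal F(s,Q)$. The minimizer is the Jackson type kernel $\phi_L$ with coefficients

$$\hat\phi_L(\ell)=\Big(1-\frac{\ell^{s/2}(\ell+1)^{s/2}}{L^{s/2}(L+1)^{s/2}}\Big)_+ ,$$

the counterpart of Pinsker's filter [3, 2]. Nonnegative kernels are treated in [10] for $s=2$, where their bias is controlled by the second moment, and [11] shows that their rate does not improve for $s>2$. Particular kernels are compared numerically in [16]. Recent minimax rates on $\mathrm{SO}(3)$ for other classes can be found in [14].

In Euclidean space, the best nonnegative kernel with a given second moment is the parabolic one [12, 4]. Cline [1] characterized the admissible kernels when no sign condition is imposed. Whether a Riesz mean such as Pinsker's filter has a nonnegative kernel is a classical question of Kuttner [15] and Golubov [7]. For $s<2$ the second moment no longer determines the maximal bias, and we are not aware of an earlier determination of the best nonnegative kernel in this range.

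We prove in Theorem 4 that for all $0<s\le2$ and $Q>0$

$$\lim_{N\to\infty}\frac{R_N^+}{R_N}=\rho(s),$$

where $\rho(s)$ is given by an extremal problem for probability densities on $\mathbb R^3$. Our main results concern this problem. Theorem 5 and Lemma 8 give

$$1<\rho(s)\le\rho(2)=\Big(\frac{225\pi}{8\cdot14^{3/2}}\Big)^{4/7}=1.348\ldots,\qquad 0<s\le 2 .$$

In Theorem 7 we solve the problem for $s_*\le s<2$, where $s_*\approx1.599$, and on some interval below $s_*$. There an asymptotically optimal kernel is a normalized *clipped character*

$$\Big(\frac{\chi_m}{2m+1}-c\Big)_+ ,$$

whose level $c$ depends only on $s$. Its support is asymptotically a ball for $s\ge s_*$, and a ball together with a separate shell for $s$ slightly below $s_*$. At the transition the price has already dropped to $\rho(s_*)\approx1.075$.

For rough densities the price is exponentially small. With Euler's constant $\gamma$, Theorem 9 states that

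$$\rho(s)-1\sim\Big(\frac2{3\pi}\Big)^{3/2}e^{3\gamma-3}\,s^{7/2}\Big(\frac2\pi\Big)^{3/s},\qquad s\to0 .$$

The reason is particular to dimension three. The rescaled Jackson type kernel has a positive tail of order $r^{-3-s}$ and an oscillating tail of order $r^{-3}$, and the ratio of their amplitudes tends to $\pi/2$. Kernels that decrease with the rotation angle, such as the de la Vallée Poussin kernel, cannot exploit this. For small $s$ their relative loss is at least of order $s$ (Corollary 10).

Below the range of Theorem 7 we have the variational formula, the bounds and the asymptotics just stated, but no closed form for $\rho(s)$.

## 2 Harmonic Analysis on the Rotation Group

### 2.1 Zonal Kernels

Let $\mathrm{Harm}_\ell$ be the space of real harmonic functions of degree $\ell$, which has dimension $(2\ell+1)^2$. We denote by $f_\ell$ the projection of $f$ onto it and put

$$\mu_\ell=\sqrt{\ell(\ell+1)},\qquad \|f\|_{2,s}^2=\sum_{\ell\ge1}\mu_\ell^{2s}\|f_\ell\|^2,\qquad j(r)=\frac{\sin r}r .$$

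A function is *zonal* if it depends only on the rotation angle $\omega\in[0,\pi]$. The characters are given by

$$\frac{\chi_\ell(\omega)}{2\ell+1}=\frac1{2\ell+1}\sum_{k=-\ell}^{\ell}\cos k\omega=\frac{j((\ell+\frac12)\omega)}{j(\omega/2)} .\tag{1}$$

Convolution with a zonal kernel $\psi$ multiplies $f_\ell$ by $\hat\psi(\ell)=\langle\psi,\chi_\ell\rangle/(2\ell+1)$, and $\|\psi\|^2=\sum_\ell(2\ell+1)^2\hat\psi(\ell)^2$. If $\psi\ge0$, then $|\hat\psi(\ell)|\le1$. For deterministic $\psi$ the decomposition into bias and variance [10, Lemma 5] reads

$$\mathrm{MISE}(f_\psi^*)=\sum_{\ell\ge1}(1-\hat\psi(\ell))^2\|f_\ell\|^2+\frac{\|\psi\|^2-\|f*\psi\|^2}N .\tag{2}$$

Hence, for $f\in\mathcal F(s,Q)$,

$$\mathrm{MISE}(f_\psi^*)\le Q^2\sup_{\ell\ge1}\frac{(1-\hat\psi(\ell))^2}{\mu_\ell^{2s}}+\frac{\|\psi\|^2}N .\tag{3}$$

The following standard fact will supply test densities for every $s>0$.

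**Lemma 1.** *For every $s>0$ there are $h_\ell\in\mathrm{Harm}_\ell$ with $\|h_\ell\|=1$ and $\|h_\ell\|_\infty=o(\ell^s)$.*

*Proof.* Fix an integer $p>3/(2s)$ and choose $h$ uniformly from the unit sphere of $\mathrm{Harm}_\ell$. Then $h(x)$ is distributed as $2\ell+1$ times a coordinate of a random unit vector in dimension $(2\ell+1)^2$. Thus $\mathbb Eh(x)^{2p}\le(2p-1)!!$, and some realization satisfies $\|h^p\|^2\le(2p-1)!!$. As $h^p$ has degree at most $p\ell$, we get $\|h\|_\infty^{2p}\le(2p\ell+1)^3\|h^p\|^2=O(\ell^3)$. □

### 2.2 Passage to Euclidean Space

For a radial function $K$ on $\mathbb R^3$ we write $K(r)$ for its value at radius $r$. Its Fourier transform satisfies

$$\hat K(t)=\int K(y)j(t|y|)\,dy,\qquad K(r)=\frac1{2\pi^2r}\int_0^\infty t\hat K(t)\sin rt\,dt,\qquad 2\pi^2\|K\|^2=\int_0^\infty\hat K(t)^2t^2\,dt .$$

Let $\mathcal C$ be the closed convex set of radial $K\in L^2(\mathbb R^3)$ with $K\ge0$ and $\int K\le1$. For $t>0$ the map $K\mapsto\hat K(t)$ is weakly continuous on $\mathcal C$, because the region $|y|>R$ contributes at most $1/(tR)$.

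Denote by $\exp y$ the rotation about $y$ by the angle $|y|$. In these coordinates the Haar measure is $j(|y|/2)^2\,dy/(8\pi^2)$ on $|y|\le\pi$. For each $L>0$ the formula

$$K(y)=\frac{j(|y|/2L)^2}{8\pi^2L^3}\,\psi(\exp(y/L)),\qquad |y|\le\pi L,\tag{4}$$

therefore identifies the nonnegative zonal kernels with the probability densities in $\mathcal C$ supported in $|y|\le\pi L$.

**Lemma 2.** *Let $\psi_L$ and $K_L$ be related by (4), and let $L\to\infty$ along a sequence.*

*(a) We have $\|\psi_L\|^2\ge8\pi^2L^3\|K_L\|^2$. If $K_L\to K$ weakly in $L^2$ and $\ell/L\to t>0$, then $\hat\psi_L(\ell)\to\hat K(t)$.*

*(b) If all $K_L$ are supported in a fixed ball, then $\|\psi_L\|^2\sim8\pi^2L^3\|K_L\|^2$ and, uniformly in $\ell\ge1$,*

$$1-\hat\psi_L(\ell)=(1+o(1))\big(1-\hat K_L(\mu_\ell/L)\big).$$

*Proof.* Both statements on norms follow from $\|\psi_L\|^2=8\pi^2L^3\int K_L^2\,j(|y|/2L)^{-2}dy$.

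The coefficient $\hat\psi_L(\ell)$ is the integral of $K_L$ against (1) at $\omega=|y|/L$. In (a) this function converges locally uniformly to $j(t|y|)$ and is uniformly $O(1/|y|)$. This proves (a).

For (b) it suffices to show that the ratio of $1-\chi_\ell(\omega)/(2\ell+1)$ and $1-j(\mu_\ell\omega)$ tends to one along every sequence with $\omega\to0$ and $\ell\ge1$. Passing to a subsequence leaves two cases. If $\mu_\ell\omega\to0$, both terms are asymptotic to $\mu_\ell^2\omega^2/6$ by the first formula in (1). If $\mu_\ell\omega$ stays away from zero, so does $1-j(\mu_\ell\omega)$, and the difference of the two terms tends to zero by the second formula. □

## 3 Exact MISE Asymptotics

For $0<s\le2$ we define

$$\mathcal K_s=\{K\in\mathcal C:\ \hat K(t)\ge1-t^s\text{ for all }t>0\},\qquad V(s)=\inf_{K\in\mathcal K_s}2\pi^2\|K\|^2 .$$

Letting $t\to0$ shows that every $K\in\mathcal K_s$ has integral one. Without the sign condition the smallest norm is attained by the function $J$ with $\hat J(t)=(1-t^s)_+$, for which

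$$V_0(s)=2\pi^2\|J\|^2=\frac{2s^2}{3(s+3)(2s+3)} .$$

**Lemma 3.** *The infimum $V(s)$ is attained by a unique function $K_s$. Every $K\in\mathcal K_s$ satisfies*

$$\|K\|^2-\|J\|^2\ge\|K-J\|^2\ge\|J_-\|^2,\tag{5}$$

*where $J_-$ is the negative part of $J$.*

*Proof.* The set $\mathcal K_s$ is closed and convex, and it contains the Gaussian with transform $e^{-t^2}$. So it has a unique element of least norm. Since $\hat K\ge\hat J$ on the support of $\hat J$, we have $\langle J,K-J\rangle\ge0$. This is the first inequality in (5). The second follows from $K\ge0$. □

We abbreviate

$$B(V)=\min_{L>0}\big(Q^2L^{-2s}+4VL^3\big)=\Big(\big(\tfrac{2s}3\big)^{-\frac{2s}{2s+3}}+\big(\tfrac{2s}3\big)^{\frac3{2s+3}}\Big)Q^{\frac6{2s+3}}(4V)^{\frac{2s}{2s+3}} .$$

**Theorem 4.** *Let $0<s\le2$ and $Q>0$ be fixed. As $N\to\infty$,*

$$R_N^+\sim B(V(s))\,N^{-\frac{2s}{2s+3}},\qquad R_N\sim B(V_0(s))\,N^{-\frac{2s}{2s+3}} .$$

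*The first asymptotic value is attained by deterministic kernels. In particular,*

$$\rho(s)=\lim_{N\to\infty}\frac{R_N^+}{R_N}=\Big(\frac{V(s)}{V_0(s)}\Big)^{\frac{2s}{2s+3}} .\tag{6}$$

*Proof.* Put $M=N^{1/(2s+3)}$ and $B=B(V(s))$.

*Upper bound for $R_N^+$.* Let $K$ be the restriction of $K_s$ to a large ball, divided by its mass $p$. Since $1-j\ge0$, we have $1-\hat K(t)\le t^s/p$. Also $\|K\|\le\|K_s\|/p$. Define $\psi$ by (4) with

$$L=L_N=\Big(\frac{sQ^2N}{6V(s)}\Big)^{1/(2s+3)} .\tag{7}$$

By (3) and Lemma 2(b), its maximal MISE is at most $(p^{-2}+o(1))BM^{-2s}$. Enlarging the ball makes $p$ arbitrarily close to one.

*Lower bound for $R_N^+$.* For $K\in\mathcal C$ and a finitely supported probability measure $\nu=\sum_i\nu_i\delta_{t_i}$ on $(0,\infty)$, let

$$\Psi(K,\nu)=Q^2\sum_i\nu_it_i^{-2s}(1-\hat K(t_i))^2+8\pi^2\|K\|^2 .$$

If $\sup_tt^{-s}(1-\hat K(t))=L^{-s}$ is finite, then $t\mapsto\hat K(Lt)$ is the transform of an element of $\mathcal K_s$. It follows that $\sup_\nu\Psi(K,\nu)\ge B$ for every $K\in\mathcal C$.

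The set $\{K\in\mathcal C:8\pi^2\|K\|^2\le B\}$ is convex and weakly compact, and $\Psi>B$ outside it. Moreover, $\Psi$ is convex and weakly lower semicontinuous in $K$ and affine in $\nu$. Under these conditions the minimax theorem [5] allows us to exchange the minimum and the supremum. Given $\varepsilon>0$, we thus find $\nu$ with

$$\Psi(K,\nu)\ge B-\varepsilon\quad\text{for all }K\in\mathcal C.\tag{8}$$

Let $\ell_i=\lfloor t_iM\rfloor$ and

$$f=1+Q\sum_i\sqrt{\nu_i}\,\mu_{\ell_i}^{-s}h_{\ell_i}.$$

By Lemma 1 we have $0\le f\le2$ and $f\in\mathcal F(s,Q)$ for large $N$. For a sample from $f$ and $\ell\ge1$, put

$$d=2\ell+1,\qquad\zeta_n=d\,\chi_\ell(X_n^{-1}\,\cdot)-f_\ell,\qquad e_\ell=\frac1N\sum_n\zeta_n .$$

Then $\|\zeta_n\|\ge d-1$, and the covariance operator of $\zeta_n$ on $\mathrm{Harm}_\ell$ is at most twice the identity. In $\|e_\ell\|^2=N^{-2}\sum_{n,n'}\langle\zeta_n,\zeta_{n'}\rangle$ the diagonal terms therefore contribute at least $(d-1)^2/N$. The sum of the other terms has mean zero and variance at most $8d^2/N^2$. By Chebyshev's inequality,

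$$\|e_\ell\|^2\ge\frac{(d-1)^2-d^{7/4}}N\tag{9}$$

fails with probability at most $8d^{-3/2}$. Furthermore, $\langle e_{\ell_i},f_{\ell_i}\rangle$ is centered with variance $O(M^{-4s-3})$. So, with probability tending to one, (9) holds for all $\ell\ge\sqrt M$ and $|\langle e_{\ell_i},f_{\ell_i}\rangle|\le M^{-2s-1}$ for all $i$.

For every zonal kernel,

$$\|f_\psi^*-f\|^2=\sum_{\ell\ge1}\|\hat\psi(\ell)e_\ell-(1-\hat\psi(\ell))f_\ell\|^2 .$$

If $\psi\ge0$, the degrees below $\sqrt M$ contribute $O(M^{3/2})$ to $\|\psi\|^2$. On the event above we obtain, simultaneously for all such $\psi$,

$$M^{2s}\|f_\psi^*-f\|^2\ge Q^2\sum_i\nu_it_i^{-2s}(1-\hat\psi(\ell_i))^2+(1-o(1))\frac{\|\psi\|^2}{M^3}-o(1),$$

with deterministic error terms that do not depend on $\psi$.

Take any sequence of kernels along which the right side is bounded. The corresponding functions (4) with $L=M$ are bounded in $L^2$, so a subsequence converges weakly in $\mathcal C$. By Lemma 2(a) and (8), the infimum of the right side over $\psi$ has lower limit at least $B-\varepsilon$. Taking expectations and letting $\varepsilon\to0$ gives $\liminf M^{2s}R_N^+\ge B$.

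*Signed kernels.* The upper bound for $R_N$ follows from (3) and $\|\phi_L\|^2\sim4V_0(s)L^3$, as in [10]. Conversely, take a sequence of deterministic kernels for which $M^{2s}$ times the maximal MISE converges to $b<\infty$. The choice $f=1$ shows that $M^{-3}\|\psi\|^2$ is bounded, and we may assume that it converges to some $v\le b$.

Apply (2) to $f=1+Q\mu_\ell^{-s}h_\ell$ with $\ell=\lfloor tM\rfloor$. Since $\|f*\psi\|^2=1+o(\|\psi\|^2)$, we get $\liminf\hat\psi(\lfloor tM\rfloor)\ge1-\beta t^s$, where $Q^2\beta^2=b-v$. Fatou's lemma gives

$$v\ge4\int_0^\infty(1-\beta t^s)_+^2t^2\,dt=4V_0(s)\beta^{-3/s}.$$

Hence $b\ge B(V_0(s))$. □

Deterministic kernels that are not zonal give no improvement. Indeed, the maximal MISE is convex in $\psi$ and invariant under conjugation, and averaging over conjugations preserves nonnegativity.

## 4 Optimal Nonnegative Kernels

By (6) it remains to study $V(s)$. We treat in turn the endpoint $s=2$, the range below it, and the limit $s\to0$.

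### 4.1 The Epanechnikov Kernel

The value $V(2)$ comes from the classical problem of [12, 4]. The point of the next theorem is that no smaller $s$ is as costly.

**Theorem 5.** *We have $V(2)=15\pi/(7\cdot14^{3/2})$, and $\rho(s)\le\rho(2)=1.348\ldots$ for all $0<s\le2$.*

*Proof.* We have $0\le1-j(x)\le x^2/6$, with asymptotic equality on the right as $x\to0$. So $\mathcal K_2$ consists of the probability densities in $\mathcal C$ with $\int|y|^2K\le6$. The density $P$ proportional to $(14-|y|^2)_+$ has second moment $6$. For $K\in\mathcal K_2$ we get

$$\int K(14-|y|^2)_+\ge8=\int P(14-|y|^2)_+ .$$

Thus $\langle K,P\rangle\ge\|P\|^2$, so $K_2=P$. Integration gives the stated value $V(2)=0.12851\ldots$.

Let $s=2\alpha$ with $0<\alpha\le1$. We have $1-(1-v)^\alpha=\sum_{k\ge1}p_kv^k$, where $(p_k)$ is Sibuya's probability distribution [17]. The mixture of convolution powers $K=\sum_kp_kP^{*k}$ satisfies $1-\hat K=(1-\hat P)^\alpha\le t^s$. Therefore $V(2\alpha)\le\alpha^2G(\alpha)$, where

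$$G(\alpha)=\int_0^\infty g_\alpha(\hat P(t))\,t^2dt,\qquad g_\alpha(v)=\Big(\int_{1-v}^1y^{\alpha-1}dy\Big)^2,\qquad0\le\alpha\le1 .$$

By Hölder's inequality $\log G$ is convex, and $G(1)=V(2)$. We next bound $G(1/2)$ and $G(0)$.

With $x=\sqrt{14}\,t$,

$$\hat P(t)=15\,\frac{(3-x^2)\sin x-3x\cos x}{x^5}=\prod_{k\ge1}\Big(1-\frac{x^2}{z_k^2}\Big).$$

Here $z_1=5.76\ldots$, $z_2=9.09\ldots$, and so on, are the positive zeros of the Bessel function of order $5/2$, and $\sum z_k^{-2}=1/14$. The product gives $0\le\hat P(t)\le e^{-t^2}$ for $x\le z_1$ and $\hat P(t)\le0$ for $z_1\le x\le z_2$. For $x\ge9$ we have $|\hat P(t)|\le15x^{-5}\sqrt{x^4+3x^2+9}<0.021$.

For $v\le0$ we have $g_\alpha(v)\le v^2$. For $0\le v<1$ we have $g_\alpha(v)\le\log^2(1-v)\le v^2/(1-v)$ and

$$g_{1/2}(v)=\sum_{k\ge2}\binom{2k}k\frac{8v^k}{4^k(2k-1)}\le v^2+\sum_{k\ge3}\frac{8v^k}{(2k-1)\sqrt{\pi k}} .$$

Using $\int_0^\infty e^{-kt^2}t^2dt=\sqrt\pi/(4k^{3/2})$, we obtain

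$$G(\tfrac12)\le1.022\,V(2)+\sum_{k\ge3}\frac2{k^2(2k-1)}<0.221,\qquad G(0)\le1.022\,V(2)+\frac{\sqrt\pi}4\sum_{k\ge3}k^{-3/2}<0.70 .$$

The first sum equals $8\log2-\pi^2/3-13/6<0.0887$, and the second is smaller than $1.26$.

Put $b=\log(V(2)/V_0(2))=0.5228\ldots$. By (6) it suffices to prove $\log G\le T$ on $(0,1]$, where

$$T(\alpha)=\log\frac8{3(2\alpha+3)(4\alpha+3)}+\frac{4\alpha+3}{7\alpha}\,b .$$

The function $T$ is convex. Its tangent at $1$ passes through $\log G(1)$ and has slope $-(\frac25+\frac47+\frac{3b}7)$, so it exceeds $\log0.23$ at $\alpha=\frac12$. Its tangent at $\frac12$ has slope $-(\frac{13}{10}+\frac{12b}7)$. It exceeds $\log0.28$ at $\frac12$ and $\log0.84$ at $0$. On each of the intervals $[0,\frac12]$ and $[\frac12,1]$, the convex function $\log G$ therefore lies below a tangent of $T$. □

### 4.2 The Clipped Character

For $0<c<1$ we define

$$k_c=(j-c)_+,\qquad I_p=\int_0^\infty k_c(r)^pr^2dr\quad(p=1,2),\qquad K^c=\frac{k_c}{4\pi I_1},\qquad u_c=1-\hat K^c .$$

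Since $k_cj=k_c^2+ck_c$ and $k_cj'=(k_c^2/2)'$, we have $u_c(1)=1-c-I_2/I_1$ and $u_c'(1)=3I_2/(2I_1)$. Thus $t=1$ is a critical point of $t^{-s}u_c(t)$ exactly when $s$ equals

$$\sigma(c)=\frac{u_c'(1)}{u_c(1)}=\frac{3I_2}{2\big((1-c)I_1-I_2\big)} .\tag{10}$$

Let $c_*=\max_{r\ge\pi}j(r)=0.128374\ldots$. For $c\ge c_*$ the support of $k_c$ is $[0,a]$, where $a<\pi$ solves $j(a)=c$. In this case

$$I_1=\sin a-a\cos a-\frac{ca^3}3,\qquad I_2=\frac{a-\sin a\cos a}2-2c(\sin a-a\cos a)+\frac{c^2a^3}3 .$$

At $c=c_*$ we find $a\approx2.77707$, $I_1\approx2.03463$ and $I_2\approx0.91503$. We put

$$s_*=\sigma(c_*)\approx1.599 .$$

The main step is to show that the critical point is a global maximum. We use a single crossing argument of the kind familiar from total positivity [13].

**Lemma 6.** *The function $\sigma$ is an increasing bijection from $[c_*,1)$ onto $[s_*,2)$. There is $c_0<c_*$ such that*

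$$u_c(t)\le u_c(1)\,t^{\sigma(c)}\qquad\text{for all }t>0\text{ and }c_0<c<1 .\tag{11}$$

*Proof.* Let $\eta(x)=-xj'(x)/(1-j(x))$. For $0\le s\le2$ put

$$H_s(x)=(1-j(x))(s-\eta(x))=s+\cos x-(s+1)j(x)=\sum_{k\ge1}(-1)^k\frac{2k-s}{(2k+1)!}x^{2k}.$$

The derivative of $H_s(x)/x^2$ with respect to $x^2$ is an alternating series with positive first term. For $x\le\pi$ the ratios of consecutive absolute values are at most $4\pi^2/42<1$. Hence $H_s(x)/x^2$ is strictly increasing on $(0,\pi]$. The case $s=2$ shows that $\eta<2$ there. Taking $s=\eta(x)$ then shows that $\eta$ is strictly decreasing on $(0,\pi]$.

For $c\ge c_*$, the number $\sigma(c)$ is the mean of $\eta$ with respect to the weight $k_c(r)(1-j(r))r^2$. If $c'>c$, then $k_{c'}/k_c$ is nonincreasing and not constant, so $\sigma(c')>\sigma(c)$. Moreover, $\sigma$ is continuous and tends to $\eta(0+)=2$ as $c\to1$. This proves the first statement.

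Now fix $c\ge c_*$ and $s=\sigma(c)>3/2$. For $x\ge\pi$ we have $H_s(x)\ge s-1-(s+1)c_*>0$. So $H_s$ has exactly one positive zero $x_0$, where it changes from negative to positive. Consider

$$D(t)=su_c(t)-tu_c'(t)=\frac1{I_1t^3}\int_0^\infty k_c(x/t)H_s(x)x^2dx .$$

By (10), $D(1)=0$, which forces $x_0<a$. The function

$$q(x)=-\frac{xk_c'(x)}{k_c(x)}=(1-x\cot x)\,\frac{j(x)}{j(x)-c}$$

is strictly increasing on $(0,a)$. Consequently $k_c(x/t)/k_c(x)$ is increasing there if $t>1$ and nonincreasing if $t<1$. With $\kappa=k_c(x_0/t)/k_c(x_0)$, the identity $D(1)=0$ gives

$$I_1t^3D(t)=\int_0^\infty\big(k_c(x/t)-\kappa k_c(x)\big)H_s(x)x^2dx .$$

The integrand is nonnegative for $t>1$ and nonpositive for $t<1$, and it does not vanish identically. Since $(t^{-s}u_c)'=-t^{-s-1}D$, the function $t^{-s}u_c(t)$ has its unique maximum at $t=1$. This maximum is nondegenerate, because

$$I_1D'(1)=\int_0^a(q(x)-q(x_0))k_c(x)H_s(x)x^2dx>0 .$$

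Finally, let $c\uparrow c_*$. The supports of $K^c$ stay bounded and $K^c\to K^{c_*}$ uniformly. Hence $t^{-\sigma(c)}u_c(t)$ converges with two derivatives on compact subsets of $(0,\infty)$. It is uniformly small near $0$ and $\infty$, since $u_c(t)\le\min(2,Ct^2)$ and $0<s_*<2$. By (10) it always has a critical point at $t=1$. As the limit has a unique and nondegenerate maximum there, (11) persists for $c$ close to $c_*$. □

**Theorem 7.** *There is $s_0<s_*$ such that every $s\in(s_0,2)$ equals $\sigma(c)$ for some $c\in(c_0,1)$. For this $c$ the minimizer $K_s$ is a dilate of $K^c$, and*

$$V(s)=\frac{\pi I_2}{2I_1^2}\Big(\frac{3I_2}{2sI_1}\Big)^{3/s}.\tag{12}$$

*The support of $K_s$ is a ball if $s_*\le s<2$. It is the disjoint union of a ball and a spherical shell if $s_0<s<s_*$. In both cases the kernels*

$$\psi\ \propto\ \Big(\frac{\chi_m}{2m+1}-c\Big)_+,\qquad m\sim u_c(1)^{1/s}L_N,$$

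*with $L_N$ from (7), have maximal MISE $(1+o(1))R_N^+$ on $\mathcal F(s,Q)$.*

*Proof.* Let $c_0<c<1$ and $s=\sigma(c)$. A dilation maps $\mathcal K_s$ onto the set of probability densities $K\in\mathcal C$ with $1-\hat K(t)\le u_c(1)t^s$ for all $t>0$. By Lemma 6 this set contains $K^c$. For any of its elements, the single constraint at $t=1$ gives

$$\langle K,k_c\rangle\ge\int K(y)(j(|y|)-c)\,dy=\hat K(1)-c\ge\hat K^c(1)-c=\langle K^c,k_c\rangle .$$

Hence $\|K\|\ge\|K^c\|$. Undoing the dilation yields $V(s)=2\pi^2\|K^c\|^2u_c(1)^{3/s}$, which is (12).

The levels $c\ge c_*$ cover $s_*\le s<2$ and give a ball as support. For $c$ slightly below $c_*$, exactly one side lobe of $j$ exceeds $c$, so a shell appears. By the uniqueness in Lemma 3, such a level cannot have $\sigma(c)\in[s_*,2)$. By continuity these levels therefore cover an interval $(s_0,s_*)$.

It remains to treat the clipped character. Put $L=m+\frac12$. By (1), the function $K_L$ in (4) is proportional to

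$$\Big(\frac{j(r)}{j(r/2L)}-c\Big)_+j(r/2L)^2 .$$

It is supported in $r\le\pi/(2c)$ and converges uniformly to $K^c$. Both functions have integral one, so $|\hat K_L(t)-\hat K^c(t)|\le o(1)\min(1,t^2)\le o(1)t^s$. Lemma 2(b) and (11) give

$$1-\hat\psi(\ell)\le(1+o(1))(\mu_\ell/L_N)^s,\qquad\|\psi\|^2\sim4V(s)L_N^3 .$$

The claim follows from (3) and Theorem 4. □

For example, $a=2$ gives $s\approx1.784$ and $\rho(s)\approx1.133$, while $c=c_*$ gives $\rho(s_*)\approx1.075$.

### 4.3 The Corrected Jackson Type Kernel

For small $s$ we show that the lower bound (5) is asymptotically an equality. We first locate the negative part of $J$. In this section all constants $C$ and all implied constants are independent of $s$.

**Lemma 8.** *For $0<s\le2$ and $r\ge1$,*

$$\frac{2\pi^2r^3}sJ(r)=a_sr^{-s}-\sin r+O(1/r),\qquad a_s=\frac{\Gamma(2+s)\sin(\pi s/2)}s .\tag{13}$$

*In particular, $\rho(s)>1$. As $s\to0$, the function $2\pi^2J/s$ converges uniformly to the strictly positive function $(\operatorname{Si}r-\sin r)/r^3$, where $\operatorname{Si}r=\int_0^rj$.*

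*Proof.* With $F(t)=t-t^{1+s}$ we have $2\pi^2rJ(r)=\operatorname{Im}\int_0^1F(t)e^{irt}dt$. By Cauchy's theorem the integral equals

$$i\int_0^\infty F(iy)e^{-ry}dy-ie^{ir}\int_0^\infty F(1+iy)e^{-ry}dy .$$

The first term has imaginary part $sa_sr^{-2-s}$. Inserting $F(1+iy)=-isy+O(s(y^2+y^3))$ into the second gives (13). Thus $J_-\ne0$, and $\rho(s)>1$ follows from (5).

By dominated convergence, $2\pi^2J(r)/s$ converges uniformly to

$$-\int_0^1t^2\log t\;j(rt)\,dt=\frac{\operatorname{Si}r-\sin r}{r^3},$$

with the value $1/9$ at $r=0$. The numerator is increasing on $[0,\pi]$, and $\operatorname{Si}r\ge\operatorname{Si}2\pi>1.4$ for $r\ge\pi$. □

The positive tail in (13) falls below the amplitude of the oscillation at the radius

$$r_0=a_s^{1/s}\sim e^{1-\gamma}(\pi/2)^{1/s},\qquad s\to0 .\tag{14}$$

We shall remove the negative values beyond this radius without changing $\hat J$ on $[0,1]$. Positive definite continuations of power functions from a ball are known in spatial statistics [6]. Here we need a continuation whose additional $L^2$ norm is asymptotically minimal.

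**Theorem 9.** *As $s\to0$,*

$$\rho(s)-1\sim\Big(\frac2{3\pi}\Big)^{3/2}e^{3\gamma-3}\,s^{7/2}\Big(\frac2\pi\Big)^{3/s}.$$

*Proof.* Since $V_0(s)\sim2s^2/27$, it suffices by (6) and (14) to show that

$$V(s)-V_0(s)\sim\Delta_s:=(2/\pi)^{3/2}\,3^{-7/2}s^{9/2}r_0^{-3}.$$

Throughout the proof $s$ is sufficiently small.

*Step 1: the lower bound.* Fix $T>1$. Uniformly on $[r_0/2,Tr_0]$, formula (13) gives

$$-\frac{2\pi^2r^3}sJ(r)=s\log\frac r{r_0}-(1-\sin r)+o(s).\tag{15}$$

As $\varepsilon\downarrow0$, the mean of $(\varepsilon-1+\sin r)_+^2$ over a period is asymptotic to $\frac{8\sqrt2}{15\pi}\varepsilon^{5/2}$. Summing over periods, we find that this range of radii contributes

$$\frac{2s^2}\pi\cdot\frac{8\sqrt2}{15\pi}\,s^{5/2}r_0^{-3}\Big(\int_1^Tx^{-4}(\log x)^{5/2}dx+o(1)\Big)\tag{16}$$

to $2\pi^2\|J_-\|^2$. As $T\to\infty$ the integral tends to $\Gamma(7/2)3^{-7/2}$. By (5), $V(s)-V_0(s)\ge(1-o(1))\Delta_s$.

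*Step 2: damping the oscillation.* Put $r_1=r_0/s^2$. Define a radial function $E$ by $\hat E=0$ on $[0,1]$ and

$$t\hat E(t)=-s\,\frac{e^{-r_0(t-1)}-e^{-r_1(t-1)}}{r_1-r_0},\qquad t\ge1 .$$

Then $\|E\|^2=O(s^6r_0^{-3})=o(\Delta_s)$, and both $E$ and $\hat E$ are uniformly $o(s)$. By the mean value theorem and the concavity of $t-t^{1+s}$,

$$t\hat E(t)\ge-s(t-1)\ge t(1-t^s),\qquad t\ge1.\tag{17}$$

Fourier inversion and (13) give, for $r\ge1$,

$$g(r):=\frac{2\pi^2r^3}s(J+E)(r)=\Big(\frac{r_0}r\Big)^s-\operatorname{Im}\big(e^{ir}z(r)\big)+O(1/r),$$

where

$$z(r)=1+\frac{r^2}{(r_0-ir)(r_1-ir)}=\frac1{1-ir/r_1}\cdot\frac{r_0-ir(1+s^2)}{r_0-ir}.$$

These two expressions show that

$$|z-1|\le r/r_1,\qquad1\le|z|\sqrt{1+r^2/r_1^2}\le1+s^2,\qquad|(\arg z)'|\le C/r_0 .\tag{18}$$

In particular, $J+E$ decays like $r^{-3-s}$ and is integrable.

We check that $J+E$ is positive outside $[r_0/2,r_1]$. Choose a constant $R\ge1$ such that the term $O(1/r)$ is at most $0.1$ for $r\ge R$.

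- For $r\le R$, Lemma 8 gives $J+E\ge s/C$.
- For $R\le r\le\sqrt{r_0}$ we have $(r_0/r)^s\ge\sqrt{a_s}>1.2$, so $g\ge0.05$.
- For $\sqrt{r_0}\le r\le r_0/2$ we have $g\ge s\log2-s^2-C/\sqrt{r_0}\ge s/2$.
- For $r=xr_1$ with $x\ge1$ we have $(r_0/r)^s=s^{2s}x^{-s}$ and $(1+x^2)^{-1/2}\le x^{-s}/\sqrt2$. Hence $g\ge x^{-s}/4$.

*Step 3: filling the remaining gaps.* Let $\delta=s^{5/4}$ and define

$$U(r)=\frac s{2\pi^2r^3}(\delta-g(r))_+\quad\text{for }r_0/2\le r\le r_1,$$

with $U=0$ elsewhere. With the weight $w(r)=(r_0+r)^{-3}(1+r/r_1)^{-1}$, Step 2 yields

$$J+E+U\ge s\delta w/C\quad\text{on }\mathbb R^3.\tag{19}$$

On $[r_0/2,r_1]$ it follows from (18) that

$$\delta-g(r)\le\varepsilon(r)-\tfrac12\big(1-\sin(r+\arg z(r))\big),\qquad\varepsilon(r)=s\big(1+\log_+(r/r_0)\big).\tag{20}$$

So, within a unit interval around $r$, the function $(\delta-g)_+$ is $O(\varepsilon(r))$ and is supported on a set of length $O(\varepsilon(r)^{1/2})$. This has two consequences.

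First, the radii $r\ge Tr_0$ contribute at most $C\Delta_s\int_T^\infty x^{-4}(1+\log x)^{5/2}dx$ to $\|U\|^2$. On $[r_0/2,Tr_0]$ the function $\delta-g$ equals the right side of (15), by the first bound in (18). The contribution of this range to $2\pi^2\|U\|^2$ is therefore (16). Letting $T\to\infty$, we get

$$2\pi^2\|U\|^2\sim\Delta_s .\tag{21}$$

Second, put $\bar\varepsilon=\varepsilon(r_1)=O(s\log(1/s))$. A sphere meets a unit ball in an area of at most $4\pi$. So the integral of $U$ over the unit ball around any point $y$ is at most $Cs\bar\varepsilon^{3/2}w(|y|)$. In particular, $\int U=O(s\bar\varepsilon^{3/2}\log(1/s))=o(s)$.

*Step 4: restoring the low frequencies.* Fix a radial Schwartz function $\varphi$ with $0\le\hat\varphi\le1$ and $\hat\varphi=1$ on $[0,2]$. We define

$$K=J+E+U-\varphi*U .$$

Since $w(|y|)\le(1+|x-y|)^4w(|x|)$, the local bound of Step 3 gives $|\varphi*U|\le Cs\bar\varepsilon^{3/2}w$. As $\bar\varepsilon^{3/2}=o(\delta)$, inequality (19) implies $K\ge0$.

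The function $K$ is integrable and $\hat K(t)=1-t^s$ on $[0,1]$, so $\int K=1$. On $[1,2]$ we have $\hat K=\hat E\ge1-t^s$ by (17). For $t\ge2$ we have $|\hat K|\le|\hat E|+\int U=o(s)$, whereas $1-t^s\le-s\log2$. Hence $K\in\mathcal K_s$.

Finally, the transform of $K-J$ vanishes on the support of $\hat J$. By (21),

$$V(s)-V_0(s)\le2\pi^2\|E+U-\varphi*U\|^2\le2\pi^2(\|E\|+\|U\|)^2=(1+o(1))\Delta_s .\qquad\square$$

The kernel constructed here oscillates. Our last result shows that this cannot be avoided.

**Corollary 10.** *Define $R_N^\downarrow$ like $R_N^+$, but using only kernels that are nonincreasing in the rotation angle. There are $b,s_1>0$ such that for $0<s\le s_1$ and every $Q>0$,*

$$\liminf_{N\to\infty}\frac{R_N^\downarrow}{R_N}\ge1+bs .$$

*Proof.* Formula (4) maps such kernels to radially nonincreasing functions. These form a closed convex subset of $\mathcal C$ that is invariant under dilations. The lower bound in Theorem 4 therefore holds for $R_N^\downarrow$, with $V(s)$ replaced by the infimum $V^\downarrow(s)$ over the nonincreasing elements of $\mathcal K_s$.

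The limit function in Lemma 8 equals $r^{-3}(\pi/2-\sin r+o(1))$ as $r\to\infty$, so it is not monotone. For small $s$, the $L^2$ distance from $J/s$ to the nonincreasing functions is thus bounded below by a positive constant. The first inequality in (5) gives $V^\downarrow(s)-V_0(s)\ge s^2/C$. Since $V_0(s)\le2s^2/27$, raising $V^\downarrow(s)/V_0(s)$ to the power $2s/(2s+3)$ proves the claim. □
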